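\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\av}{\mathsf{av}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Hc}{H^{\sf c}}

\title{The Topology of Statistical Verifiability without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent, identically distributed samples, the statistically verifiable hypotheses are the weakly open sets, by a theorem of Genin and Kelly. For stationary ergodic samples, Ryabko gave an exact criterion when the alphabet is finite and every ergodic law is considered possible. We characterize verifiability for every model of stationary ergodic laws on every separable metrizable sample space. For a broad class of \emph{tame} models, verifiability in chance and almost sure verifiability both amount to openness in one explicit topology, and the best achievable significance level is given by a formula. The class includes all i.i.d.\ models, Ryabko's model, and the model of all real-valued ergodic processes with finite mean. For arbitrary models we give exact criteria in terms of the convex geometry of the stationary laws. Counterexamples show that, without tameness, Ryabko's necessary condition is not sufficient and the two notions of verifiability differ. We also characterize almost sure learnability in the limit from ergodic data.
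\end{abstract}

\section{Verifiability from Independent Samples}

We begin with the two known theorems that this paper extends. A \emph{world} is a probability law for an infinite sequence of observations. A \emph{model} $W$ is a set of worlds, a \emph{hypothesis} is a subset $H\subseteq W$, and $\Hc=W\setminus H$. Roughly, $H$ is \emph{$\alpha$-verifiable in chance} if some sequence of tests concludes $H$ with probability at most $\alpha$ when $H$ is false, and with probability tending to one when $H$ is true. \emph{Almost sure} verification imposes the corresponding demands on the whole run of verdicts. Section~\ref{sec:verif} gives the definitions.

\begin{theorem}[Genin and Kelly {\cite[Theorem 4.1]{GK}}]\label{thm:GK}
Let $W$ consist of i.i.d.\ laws on a metrizable space that has a countable basis of sets whose boundaries are null in every world. Then $H$ is $\alpha$-verifiable in chance for some $\alpha\in(0,1)$ iff $H$ is almost surely verifiable iff $H$ is weakly open in $W$.
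\end{theorem}

\noindent Boeken, Skapinakis, Genin and Mooij \cite{BSGM} removed the assumption on the basis by using tests with open decision regions. Independence cannot be removed without changing the topology.

\begin{example}\label{ex:sticky}
Fix $\theta\in(0,1)$. Draw a bit that equals $0$ with probability $\theta$. At each later step, redraw it in the same way with probability $r$, and otherwise repeat it. Call the resulting law $\mu_r$. Let $W$ contain all stationary ergodic binary laws, let $\delta_{\mathbf 0},\delta_{\mathbf 1}$ be the laws of the two constant sequences, and let $\Hc=\{\mu_r:0<r\le1\}\cup\{\delta_{\mathbf 1}\}$. The only new point in the closure of $\Hc$ is $\mu_0=\theta\delta_{\mathbf 0}+(1-\theta)\delta_{\mathbf 1}$, which is not ergodic. So $H$ is weakly open in $W$. But $\delta_{\mathbf 0}\in H$, so a verifier must conclude $H$ from a sufficiently long initial run of zeros. For small $r$, such a run has probability close to $\theta$ in $\mu_r$.
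\end{example}

\noindent The obstacle is that a limit of laws in $\Hc$ can have an ergodic component in $H$. In one setting this is known to be the only obstacle.

\begin{theorem}[Ryabko \cite{R12}]\label{thm:R}
Let $W$ be the set of all stationary ergodic laws on a finite alphabet. There are tests of every positive level that almost surely converge to $H$ whenever $H$ is true iff the ergodic decomposition of every law in the closure of $\Hc$ is concentrated on $\Hc$.
\end{theorem}

\noindent For a smaller model, Ryabko's condition remains sufficient, but the condition he proves necessary is weaker: those decompositions must give no weight to $H$. Finding an exact condition for arbitrary pairs of hypotheses, and treating real-valued data, are posed as open problems in \cite[Chapter 5]{R19}. We solve both for this mode of testing, and for the two modes in Theorem~\ref{thm:GK}.

\section{Verifiability from Dependent Samples}

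\subsection{Samples and Worlds}

Let $\Omega$ be a separable metrizable space. Fix a compact metric space $(\Omega^*,d)$ containing $\Omega$ as a topological subspace. We take $\Omega^*=\Omega$ when $\Omega$ is compact, and $\Omega^*=[-\infty,\infty]$ when $\Omega=\mathbb R$. Let $X=(\Omega^*)^{\mathbb N}$, with left shift $T$. Laws on $\Omega^{\mathbb N}$ are regarded as laws on $X$, which does not change their weak topology.

Let $\cS$ be the set of $T$-invariant Borel probability measures on $X$. It is convex, and it is compact and metrizable in the weak topology. Closures of sets of laws are taken in $\cS$. Let $\cE\subseteq\cS$ be the set of ergodic laws. From now on a model is an arbitrary set $W\subseteq\cE$ of laws on $\Omega^{\mathbb N}$.

Each $\lambda\in\cS$ has an \emph{ergodic decomposition}: the unique Borel probability measure $m_\lambda$ on $\cE$ such that $\lambda(B)=\int\nu(B)\,dm_\lambda(\nu)$ for all Borel $B\subseteq X$. If $V\subseteq\cE$ is not measurable, $m_\lambda(V)$ denotes its outer measure. We write $\lambda(f)$ for $\int f\,d\lambda$.

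\subsection{Statistical Tests}

A subset of $X$ is \emph{$n$-determined} if membership in it depends only on the first $n$ coordinates. We identify it with the corresponding subset of $(\Omega^*)^n$. A \emph{test} at sample size $n$ is a pair $D\subseteq O$ of $n$-determined sets, with $D$ closed and $O$ open. The test concludes $H$ on $D$, suspends judgment outside $O$, and may do either in the margin $O\setminus D$. We measure its power by $D$ and its error by $O$, so our guarantees hold however the margin is resolved. By compactness, the test can be carried out by reading the sample to a precision fixed in advance. On a finite alphabet, every rejection region is a test, with $D=O$.

Earlier work uses a single rejection region $R\subseteq\Omega^n$. In \cite{BSGM} it is open. In \cite{GK} it is \emph{feasible}, meaning that its boundary is null in every world. Our tests can be realized in either form.

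\begin{lemma}\label{lem:regions}
For each test $(D,O)$ at sample size $n$, there is an open $R\subseteq\Omega^n$ with $D\cap\Omega^n\subseteq R\subseteq O$. If $\Omega$ has a countable basis of feasible sets, there is also a feasible $R$ satisfying these inclusions.
\end{lemma}

\subsection{The Ergodic Topology}

For $H\subseteq W$ and $V\subseteq\cE$, define
\[
c_H(V)=\sup\{m_\lambda(V):\lambda\in\cl(\Hc)\},\qquad c(H)=c_H(H),
\]
where the empty supremum is $0$. Thus $c(H)$ measures how much weight a limit of worlds in which $H$ is false can place on worlds in which it is true. Call $H$ \emph{ergodically open} if $c(H)=0$. This is Ryabko's necessary condition. In Example~\ref{ex:sticky}, $c(H)=\theta$.

\begin{lemma}\label{lem:topology}
The ergodically open sets form a topology on $W$, contained in the weak topology. If $\cl(W)\subseteq\cE$, the two topologies coincide, and $c(H)=1$ whenever $H$ is not open.
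\end{lemma}

\subsection{Tame Models}

In a metrizable space, the $F_\sigma$ sets are those of the form $\{u>0\}$ with $u$ upper semicontinuous. For dependent data, we need $u$ to respect mixtures as well. Call $V\subseteq\cE$ \emph{affinely $F_\sigma$} if
\[
V=\{\nu\in\cE:u(\nu)>0\}
\]
for some upper semicontinuous affine function $u:\cS\to\mathbb R$. Here \emph{affine} means that $u(p\lambda+(1-p)\lambda')=pu(\lambda)+(1-p)u(\lambda')$ for $0<p<1$. We use the same definition for functions that take the value $+\infty$.

\begin{lemma}\label{lem:examples}
The affinely $F_\sigma$ sets are closed under countable unions and finite intersections. They include:
\begin{enumerate}
\item the relatively open subsets of $\cE$;
\item the compact subsets of $\cE$;
\item the set of all ergodic laws on $\Omega^{\mathbb N}$ under which $g(x_1)$ is integrable, for any $g:\Omega\to[0,\infty)$ with compact sublevel sets.
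\end{enumerate}
\end{lemma}

\noindent Call $W$ \emph{tame} if there is an affinely $F_\sigma$ set $V\supseteq W$ such that $m_\lambda(V\setminus W)=0$ for every non-ergodic $\lambda\in\cl(W)$.

\begin{example}\label{ex:iid}
If $\cl(W)\subseteq\cE$, then $W$ is tame, with $V=\cE$. This covers every set of i.i.d.\ laws, because a limit of i.i.d.\ laws is i.i.d. It also covers every set of laws with a common rate of strong mixing, because the resulting covariance bounds for continuous functions pass to weak limits.
\end{example}

\begin{example}\label{ex:large}
Every affinely $F_\sigma$ model is tame, with $V=W$. By Lemma~\ref{lem:examples}, this covers the model of all ergodic laws on a compact metric space. It covers the model of all real-valued ergodic laws with finite mean, and likewise with finite logarithmic moment. It also covers every $\sigma$-compact model, such as the ergodic Markov chains of all orders on a finite alphabet, or the causal Gaussian ARMA processes of all orders. None of these examples assumes a common mixing rate.
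\end{example}

\section{Statistical Verifiability}\label{sec:verif}

Let $(D_n,O_n)$ be a test at sample size $n$, for each $n\geq1$, and let $\alpha\in(0,1]$. Consider the following conditions, adapted from \cite{GK}.
\begin{enumerate}
\item[SV1.] $\mu(O_n)\le\alpha$ for all $n$ and all $\mu\in\Hc$.
\item[SV2.] $\nu(D_n)\to1$ for all $\nu\in H$.
\item[SV3$'$.] $\mu(\bigcup_nO_n)\le\alpha$ for all $\mu\in\Hc$.
\item[SV4.] $\nu(\liminf_nD_n)=1$ for all $\nu\in H$.
\end{enumerate}
The sequence is an \emph{$\alpha$-verifier in chance} if it satisfies SV1 and SV2. It is a \emph{stable $\alpha$-verifier} if it satisfies SV1 and SV4, and an \emph{almost sure $\alpha$-verifier} if it satisfies SV3$'$ and SV4. In each mode, $H$ is \emph{$\alpha$-verifiable} if it has an $\alpha$-verifier, and \emph{verifiable} if it has one for every $\alpha>0$. Almost sure verifiers are stable, and stable verifiers are verifiers in chance. Stable verifiability is the notion in Theorem~\ref{thm:R}.

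Condition SV3$'$ bounds the chance of ever concluding $H$ falsely. Genin and Kelly bound the sum $\sum_n\mu(O_n)$ instead. For i.i.d.\ data, the two requirements yield the same verifiable hypotheses \cite[Theorem 2]{BSGM}. For ergodic data, the sum cannot always be bounded even when there are only two worlds. Let $H=\{\delta_{\mathbf 0}\}$ and $\Hc=\{\mu\}$, where $\mu$ is a stationary binary renewal law whose gaps between ones have finite mean and infinite variance. Any verifier concludes $H$ on the sample $0^n$ for all large $n$, and $\sum_n\mu(0^n)=\infty$.

Last, a \emph{problem} is a countable partition $\{H_i\}$ of $W$ into \emph{answers}. A \emph{method} specifies, for each $n$, pairwise disjoint closed $n$-determined sets $D^i_n$, of which only finitely many are nonempty. It outputs $H_i$ on $D^i_n$. The problem is \emph{almost surely solvable} if some method satisfies $\nu(\liminf_nD^i_n)=1$ for all $i$ and all $\nu\in H_i$.

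\section{Results}\label{sec:results}

Our first theorem extends both theorems of Section 1, and determines the best level for hypotheses that are not verifiable.

\begin{theorem}\label{thm:tame}
Let $W$ be a tame model of stationary ergodic laws on a separable metrizable space, and let $H\subseteq W$. The following are equivalent:
\begin{enumerate}
\item $H$ is verifiable in chance;
\item $H$ is stably verifiable;
\item $H$ is almost surely verifiable;
\item $H$ is open in the ergodic topology.
\end{enumerate}
In that case, the almost sure verifiers can be chosen so that $\sup_{\mu\in\Hc}\mu(\bigcup_{n\ge N}O_n)\to0$ as $N\to\infty$. Moreover, for every $H\subseteq W$,
\[
\inf\{\alpha:H\text{ is $\alpha$-verifiable in chance}\}
=\inf\{\alpha:H\text{ is stably $\alpha$-verifiable}\}=c(H).
\]
All of this remains true with an open rejection region $R_n\subseteq\Omega^n$ in place of both $D_n$ and $O_n$. It also remains true with feasible regions, if $\Omega$ has a countable basis of feasible sets.
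\end{theorem}

\noindent For i.i.d.\ models, Lemma~\ref{lem:topology} reduces this to Theorem~\ref{thm:GK} and its extension in \cite[Theorem 4]{BSGM}. For the full model on a finite alphabet, the equivalence of 2 and 4 is Theorem~\ref{thm:R}. Even there, clause 3 strengthens the conclusion, and the formula adds information. It shows that the best level in Example~\ref{ex:sticky} is $\theta$. Thus every threshold in $(0,1)$ occurs for dependent data, whereas only $0$ and $1$ occur for independent data.

For a real-valued application, let $W$ contain all ergodic laws on $\mathbb R^{\mathbb N}$ with finite mean. Let $\Hc$ consist of the Gaussian autoregressions with mean $a\in\mathbb R$ and covariances $s^2\phi^{|k|}$, where $s\ge0$ and $0\le\phi<1$. A limit along which $|a|+s\to\infty$ takes only the values $\pm\infty$, and so puts no weight on $W$. Every other limit is either in $\Hc$ or a mixture of constant processes, which are in $\Hc$. Hence $H$ is almost surely verifiable: the autoregressive hypothesis can be refuted under every ergodic alternative with finite mean. Now allow $-1<\phi<1$. The new $H$ is still weakly open. But letting $\phi\to-1$ with $s>0$ fixed produces a mixture of laws of period two, all in $H$. So $c(H)=1$, and no level below one is achievable.

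The second theorem makes no assumption on the model. We use the total variation distance $\sup_B|\rho(B)-\lambda(B)|$ between laws on $X$. The distance between two sets of laws is the infimum over pairs.

\begin{theorem}\label{thm:general}
Let $W$ be any model of stationary ergodic laws on a separable metrizable space, and let $H\subseteq W$.
\begin{enumerate}
\item $H$ is verifiable in chance iff, for every $\epsilon>0$, $H$ is covered by closed convex sets $L_1\subseteq L_2\subseteq\cdots\subseteq\cS$, each at total variation distance at least $1-\epsilon$ from the closed convex hull of $\Hc$.
\item The infimum of the $\alpha$ for which $H$ is stably $\alpha$-verifiable equals
\[
c^*(H)=\inf\{c_H(V):V\supseteq H\text{ is affinely }F_\sigma\}.
\]
In particular, $H$ is stably verifiable iff $c^*(H)=0$.
\item $H$ is almost surely verifiable iff some lower semicontinuous affine function $v:\cS\to[0,\infty]$ is bounded on $\Hc$ and infinite on $H$.
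\end{enumerate}
\end{theorem}

\noindent Part 2 gives the exact condition for arbitrary pairs in Ryabko's mode of testing: the weight in his necessary condition must be approximated from outside by affinely $F_\sigma$ sets. The next theorem shows that this correction is needed, and that tameness cannot be dropped from Theorem~\ref{thm:tame}.

\begin{theorem}\label{thm:sharp}
Each of the following occurs for some Borel sets $H\subseteq W\subseteq\cE$.
\begin{enumerate}
\item The alphabet has four letters, and $H$ is ergodically open, but $H$ is not $\alpha$-verifiable in chance for any $\alpha<1$.
\item The alphabet has four letters, and $H$ is stably verifiable, but $H$ is not almost surely $\alpha$-verifiable for any $\alpha<1$.
\item $W$ is the model of all ergodic laws on $\mathbb R^{\mathbb N}$, and $H$ is ergodically open, but $H$ is not $\alpha$-verifiable in chance for any $\alpha<1$, even with arbitrary Borel rejection regions.
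\end{enumerate}
\end{theorem}

\noindent So Ryabko's criterion, in the form $c(H)=0$, holds for real-valued processes under any moment assumption of the kind in Lemma~\ref{lem:examples}, however weak. It fails when no assumption is made.

Affinely $F_\sigma$ sets also characterize learning in the limit, just as $F_\sigma$ sets do for independent samples in \cite[Theorem 4.3]{GK}.

\begin{theorem}\label{thm:solve}
Let $W$ be any model of stationary ergodic laws on a separable metrizable space. A problem is almost surely solvable iff its answers are contained in pairwise disjoint affinely $F_\sigma$ sets.
\end{theorem}

\section{Related Work}

For independent samples, $F_\sigma$ criteria for consistent testing go back to Dembo and Peres \cite{DP}. The open-set criterion is from \cite{GK}, and was extended in \cite{BSGM}. Ramdas \cite{Ramdas} characterizes i.i.d.\ sequential tests of power one by separation through countably many finite-sample events. He allows all measurable tests on any measurable space, so our results do not contain his. In his setting, as in \cite{GK}, testability at one level below one implies testability at all levels. Theorem~\ref{thm:tame} and Example~\ref{ex:sticky} show that this fails under dependence.

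The work nearest to ours is Ryabko's \cite{R12,R19}. The idea of examining the ergodic decompositions of limits of the null is his, as is the argument for Lemma~\ref{lem:lower}. Nobel \cite{Nobel} gives a sufficient condition for discerning two families of real-valued ergodic processes, in terms of countable unions of closed sets. Theorem~\ref{thm:solve} gives a necessary and sufficient one. Yao has recently settled several of Ryabko's other questions. Consistency in probability does not imply almost sure consistency \cite{Y1}, uniform testability implies asymmetric testability \cite{Y2}, and the independence of two jointly ergodic processes is not consistently testable \cite{Y3}. The separation in \cite{Y1} concerns two-sided convergence without control of the level. The one in Theorem~\ref{thm:sharp}(2) concerns two ways of controlling the level. Apart from the special cases identified in Section~\ref{sec:results}, we know of no earlier versions of the theorems stated there.

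Several tools are borrowed. The minimax step in Theorem~\ref{thm:general}(1) is that of Kraft and Le Cam \cite{Kraft}; see \cite{LRR} for its general form, and \cite{Ramdas} for a related covering condition in the i.i.d.\ case. Theorem~\ref{thm:general}(3) is analogous to Ville's characterization of null sets and its composite version \cite{RLKR}, with the maximal ergodic inequality in place of the martingale one. Lemma~\ref{lem:rep} is a form of the classical monotone approximation of semicontinuous affine functions, and the ergodic topology is a relative of the facial topology of Choquet theory; see \cite{Alfsen} for both. Slowly switching chains are a familiar source of counterexamples, used for instance in \cite{Y1}. We combine them with the standard diagonal argument for universal sets \cite{Kechris}. The proof of Theorem~\ref{thm:solve} uses the enumeration method of formal learning theory, as \cite{GK} does.

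\section{Conclusion}

The correspondence between verifiable hypotheses and open sets extends to dependent data, once the weak topology is replaced by the ergodic topology. In tame models, that topology governs all three modes of verification, and $c(H)$ is the unavoidable chance of error. In general models the modes can differ, and Theorem~\ref{thm:general} characterizes each of them. We have not determined whether verifiability in chance implies stable verifiability in every model. Our verifiers are obtained by compactness, and we make no claim about their sample complexity or computability.

\appendix
\section{Proofs and Lemmas}

Write $\av_nh=\frac1n\sum_{t=0}^{n-1}h\circ T^t$. We use three standard facts.
\begin{itemize}
\item \emph{Portmanteau theorem.} The map $\lambda\mapsto\lambda(B)$ is lower semicontinuous if $B$ is open, and upper semicontinuous if $B$ is closed.
\item \emph{Ergodic theorem.} If $\nu\in\cE$ and $h$ is Borel and bounded below, then $\av_nh\to\nu(h)$ $\nu$-almost surely. The value $\nu(h)=\infty$ is allowed.
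\item \emph{Maximal inequality.} If $\mu\in\cS$, $h\ge0$ is Borel and $t>0$, then $\mu(\sup_n\av_nh>t)\le\mu(h)/t$.
\end{itemize}

\subsection{The Statistical Setting}

\subsubsection{The Sample Space}

\begin{proof}[Proof of Lemma~\ref{lem:regions}]
For the first claim, take $R=O\cap\Omega^n$. For the second, note that $O$ and the complement of $D$ form an open cover. So $\Omega^n$ is covered by products $B_1,B_2,\ldots$ of basis sets, each contained in $O$ or disjoint from $D$. Let $R$ consist of the points $x$ such that the first $B_i$ containing $x$ is contained in $O$. Then $D\cap\Omega^n\subseteq R\subseteq O$.

If $x$ lies on the boundary of no $B_i$, the index of the first box is constant near $x$. So the boundary of $R$ lies in the union of the boundaries of the $B_i$. Each of these is null in every world, since a boundary point of a box has some coordinate on the boundary of a basis set.
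\end{proof}

Let $d_n(x,y)=\max_{t\le n}d(x_t,y_t)$, and put $d_n(x,\varnothing)=\infty$. For closed $F\subseteq X$, the distance $d_n(x,F)$ is continuous in $x$, depends only on $x_1,\ldots,x_n$, and is nondecreasing in $n$. It is eventually positive if $x\notin F$. Therefore
\begin{equation}\label{eq:dist}
x\notin F\quad\Longrightarrow\quad d_n(x,F)>1/n\ \text{ for all large }n.
\end{equation}

Suppose we are given tests $(D^k,O^k)$ at sample sizes $j_k$, for $k\geq 1$. To \emph{schedule} them, choose $n_1<n_2<\cdots$ with $n_k\ge j_k$. Use $(\varnothing,\varnothing)$ for $n<n_1$, and use $(D^k,O^k)$ for $n_k\le n<n_{k+1}$.

\begin{lemma}\label{lem:compact}
Let $K\subseteq\cS$ be closed, and let $G\subseteq X$ be an $F_\sigma$ set with $\lambda(G)\le b$ for all $\lambda\in K$. For every $\epsilon>0$, there are tests $(D^k,O^k)$ such that $G\subseteq\liminf_kD^k$ and $\lambda(O^k)\le b+\epsilon2^{-k}$ for all $k\geq1$ and $\lambda\in K$.
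\end{lemma}

\begin{proof}
Write $G$ as an increasing union of closed sets $F_k$, and fix $k$. By \eqref{eq:dist}, the closed sets $C_j=\{x:d_j(x,F_k)\le1/j\}$ decrease to $F_k$. Hence the compact sets
\[
\{\lambda\in K:\lambda(C_j)\ge b+\epsilon2^{-k}\}
\]
decrease to the empty set, and one of them is empty. For that $j$, take $D^k=\{x:d_j(x,F_k)=0\}$ and $O^k=\{x:d_j(x,F_k)<1/j\}$. Then $F_k\subseteq D^k\subseteq O^k\subseteq C_j$, which gives both claims.
\end{proof}

\subsubsection{The Ergodic Topology}

\begin{proof}[Proof of Lemma~\ref{lem:topology}]
For $\nu\in\cE$, the measure $m_\nu$ is the point mass at $\nu$. So if $H$ meets $\cl(\Hc)$, then $c(H)=1$. In particular, ergodically open sets are weakly open. If $\cl(W)\subseteq\cE$ and $H$ misses $\cl(\Hc)$, the same observation gives $c(H)=0$. It remains to check the axioms for a topology.

Clearly $c(\varnothing)=c(W)=0$. Since $\cl((H_1\cap H_2)^{\sf c})=\cl(H_1^{\sf c})\cup\cl(H_2^{\sf c})$, we have $c(H_1\cap H_2)\le\max\{c(H_1),c(H_2)\}$. Finally, let $H$ be a union of ergodically open sets. They are weakly open and $W$ is second countable, so $H$ is the union of countably many of them, say $H_1,H_2,\ldots$. Any $\lambda\in\cl(\Hc)$ lies in every $\cl(H_i^{\sf c})$. Thus $m_\lambda(H)\le\sum_im_\lambda(H_i)=0$.
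\end{proof}

\subsubsection{Affine Functions}

The next two lemmas turn functions of the unknown law into properties of the data sequence. For a function $f$ on $X$, write $\hat f(\lambda)=\lambda(f)$ for $\lambda\in\cS$.

\begin{lemma}\label{lem:rep}
If $v:\cS\to(0,\infty]$ is lower semicontinuous and affine, then $v=\hat h$ for some lower semicontinuous $h:X\to[0,\infty]$.
\end{lemma}

\begin{proof}
We first prove a claim: for any such $v$ and any $g\in C(X)$ with $\hat g<v$ everywhere, there is a nonnegative $f\in C(X)$ with $\hat g\le\hat f<v$.

Put $f_j=(\av_{2^j}g)^+$. By stationarity, $\hat f_j\ge\hat g$. Since $\av_{2n}g=\frac12(\av_ng+(\av_ng)\circ T^n)$, convexity of the positive part gives $\hat f_{j+1}\le\hat f_j$. By the ergodic theorem and bounded convergence,
\[
\lim_j\hat f_j(\lambda)=\int\nu(g)^+\,dm_\lambda(\nu).
\]
This limit is less than $v(\lambda)$. To see this, let $p=m_\lambda\{\nu:\nu(g)>0\}$. If $p=0$ the limit is $0$, and if $p=1$ it is $\lambda(g)$. Otherwise, write $\lambda=p\lambda_1+(1-p)\lambda_2$ by conditioning $m_\lambda$ on $\{\nu:\nu(g)>0\}$ and on its complement. The limit is then $p\lambda_1(g)<pv(\lambda_1)\le v(\lambda)$. So the increasing open sets $\{\hat f_j<v\}$ cover $\cS$. By compactness one of them equals $\cS$, which proves the claim.

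By the Hahn--Banach theorem, a lower semicontinuous convex function is the supremum of its continuous affine minorants. Since $C(X)$ is separable and contains the constants, there are $g_1,g_2,\ldots\in C(X)$ with $\hat g_j<v$ and $\sup_j\hat g_j=v$. Set $h_0=0$. Given $h_{j-1}\in C(X)$ with $\hat h_{j-1}<v$, apply the claim to $v-\hat h_{j-1}$ and $g_j-h_{j-1}$, and add the resulting $f$ to $h_{j-1}$. This gives a continuous $h_j\ge h_{j-1}$ with $\hat g_j\le\hat h_j<v$. The function $h=\sup_jh_j$ is lower semicontinuous, and $\hat h=v$ by monotone convergence.
\end{proof}

Call an $F_\sigma$ set $G\subseteq X$ a \emph{carrier} of $V\subseteq\cE$ if $\nu(G)=1$ for $\nu\in V$ and $\nu(G)=0$ for $\nu\in\cE\setminus V$. In that case,
\begin{equation}\label{eq:carrier}
\lambda(G)=m_\lambda(V)\qquad\text{for all }\lambda\in\cS.
\end{equation}

\begin{lemma}\label{lem:carrier}
A set $V\subseteq\cE$ is affinely $F_\sigma$ iff it has a carrier. Such sets are closed under countable unions and finite intersections. For every $F_\sigma$ set $G\subseteq X$ and every $\gamma\in(0,1)$, the set $\{\nu\in\cE:\nu(G)>\gamma\}$ is affinely $F_\sigma$.
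\end{lemma}

\begin{proof}
Let $V=\{u>0\}\cap\cE$, with $u$ upper semicontinuous and affine. Choose $M>\max u$. By Lemma~\ref{lem:rep}, $M-u=\hat h$ for some lower semicontinuous $h\ge0$. The set
\[
G=\bigcup_k\bigcap_{n\ge k}\{\av_nh\le M-1/k\}=\{\limsup_n\av_nh<M\}
\]
is $F_\sigma$. By the ergodic theorem, it is a carrier of $V$. Conversely, suppose that $\bigcup_kF_k$ is a carrier of $V$, with each $F_k$ closed. Then $u(\lambda)=\sum_k2^{-k}\lambda(F_k)$ is upper semicontinuous and affine, and $V=\{u>0\}\cap\cE$.

The closure properties follow by taking unions and intersections of carriers. For the last claim, write $G$ as an increasing union of closed sets $F_k$. The set in question is the union of the affinely $F_\sigma$ sets $\{\nu\in\cE:\nu(F_k)-\gamma>0\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
The closure properties are part of Lemma~\ref{lem:carrier}.

1. Every open subset of $\cS$ is a countable union of finite intersections of sets $\{\hat f>0\}$ with $f\in C(X)$.

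2. Let $C\subseteq\cE$ be compact, and put $u(\lambda)=m_\lambda(C)$. On $\cE$, this is the indicator of $C$. It is affine, by uniqueness of the ergodic decomposition. To prove upper semicontinuity, suppose that $\lambda_k\to\lambda$ and $u(\lambda_k)\to s$. Along a subsequence, the restrictions of $m_{\lambda_k}$ to $C$ converge weakly to a measure $\sigma$ on $C$ of mass $s$. The measures $\lambda_k-\int_C\nu\,dm_{\lambda_k}(\nu)$ are nonnegative and invariant, and hence so is their limit $\lambda-\int\nu\,d\sigma(\nu)$. Decomposing this limit and using uniqueness gives $m_\lambda\ge\sigma$. So $u(\lambda)\ge s$.

3. Extend $g$ by $+\infty$ on $\Omega^*\setminus\Omega$. Its sublevel sets are compact, so $h(x)=g(x_1)$ is lower semicontinuous on $X$. The set in question is $\{\nu\in\cE:\nu(h)<\infty\}$. By the ergodic theorem, it has the carrier $\bigcup_k\bigcap_n\{\av_nh\le k\}$.
\end{proof}

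\subsection{Statistical Verifiability}

Throughout this subsection, $K=\cl(\Hc)$.

\begin{lemma}\label{lem:lower}
Let $O_n\subseteq X$ be open sets such that $\mu(O_n)\le\alpha$ for all $n$ and all $\mu\in\Hc$, and $\nu(O_n)\to1$ for all $\nu\in H$. Then $c(H)\le\alpha$.
\end{lemma}

\begin{proof}
The set $B=\{\nu\in\cE:\nu(O_n)\to1\}$ is Borel and contains $H$. Let $\lambda\in K$. By the portmanteau theorem, $\lambda(O_n)\le\alpha$. By Fatou's lemma,
\[
m_\lambda(B)\le\liminf_n\int\nu(O_n)\,dm_\lambda(\nu)=\liminf_n\lambda(O_n)\le\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
By Lemma~\ref{lem:lower}, both infima are at least $c(H)$, and 1 implies 4. The implications from 3 to 2 and from 2 to 1 hold by definition. If $c(H)=1$, the constant test $(X,X)$ establishes the formula.

Suppose that $c(H)<1$, so that $H\cap K=\varnothing$. Let $V$ witness tameness, and put $V'=V\setminus K$. By Lemma~\ref{lem:examples}, $V'$ is affinely $F_\sigma$. Since $\Hc\subseteq K$,
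\[
H\subseteq V'\subseteq H\cup(V\setminus W).
\]
Let $\lambda\in K$. If $\lambda$ is ergodic, then $m_\lambda(V')=0$, because $\lambda\notin V'$. If it is not, tameness gives $m_\lambda(V')\le m_\lambda(H)\le c(H)$. Let $G$ be a carrier of $V'$. Then $\nu(G)=1$ for $\nu\in H$, and $\lambda(G)\le c(H)$ for $\lambda\in K$, by \eqref{eq:carrier}.

Apply Lemma~\ref{lem:compact} with $b=c(H)$ and any $\epsilon>0$, and schedule the resulting tests. They satisfy SV4, and they satisfy SV1 at level $c(H)+\epsilon$. This proves the formula. If $c(H)=0$, then for every $\mu\in\Hc$ and every $k$,
\[
\mu\Big(\bigcup_{n\ge n_k}O_n\Big)\le\sum_{j\ge k}\mu(O^j)\le\epsilon2^{1-k}.
\]
Taking $k=1$ gives SV3$'$ at level $\epsilon$, so 4 implies 3. Letting $k\to\infty$ gives the uniform convergence.

It remains to treat the other kinds of region. By Lemma~\ref{lem:regions}, each verifier just constructed yields open regions, or feasible ones, with the same guarantees. In the other direction, replacing a feasible region by its interior changes no probability in any world. An open region in $\Omega^n$ is the trace of an open subset of $(\Omega^*)^n$. So Lemma~\ref{lem:lower} gives the same lower bound for both kinds.
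\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
All three parts are trivial if $H$ or $\Hc$ is empty, so assume that neither is.

\medskip\noindent\emph{Part 1, left to right.} Let $K'$ be the closed convex hull of $\Hc$. Take an $\epsilon/2$-verifier in chance, and put
\[
L_k=\{\rho\in\cS:\rho(D_n)\ge1-\epsilon/2\text{ for all }n\ge k\}.
\]
These sets are closed, convex and increasing, and they cover $H$. The set $\{\lambda:\lambda(O_k)\le\epsilon/2\}$ is closed and convex and contains $\Hc$, so it contains $K'$. Therefore $\rho(D_k)-\lambda(D_k)\ge1-\epsilon$ for $\rho\in L_k$ and $\lambda\in K'$.

\medskip\noindent\emph{Part 1, right to left.} Let $L$ be a nonempty closed convex set at distance at least $1-\epsilon$ from $K'$. Let $\mathcal F$ be the convex set of continuous $f:X\to[0,1]$ that depend on finitely many coordinates. It is uniformly dense among all continuous $f:X\to[0,1]$. By regularity of Borel measures, the total variation distance between $\rho$ and $\lambda$ is therefore $\sup_{f\in\mathcal F}(\rho(f)-\lambda(f))$.

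Sion's theorem \cite{Sion} allows infimum and supremum to be exchanged for a function that is affine and continuous in each of two variables, when the variables range over convex sets and one of these is compact. Applied to $(L\times K')\times\mathcal F$, it gives one $f\in\mathcal F$ with $\rho(f)-\lambda(f)\ge1-2\epsilon$ for all $\rho\in L$ and $\lambda\in K'$. Hence $\lambda(f)\le2\epsilon$ and $\rho(1-f)\le2\epsilon$. By Markov's inequality, the test $D=\{f\ge2/3\}$, $O=\{f>1/3\}$ satisfies $\lambda(O)\le6\epsilon$ on $K'$ and $\rho(D)\ge1-6\epsilon$ on $L$. For empty $L$, the empty test has the same properties.

Now fix $\alpha$. For each $j\geq 1$, take a cover $(L^j_k)_k$ for $\epsilon=\alpha2^{-j}/6$, and let $(D^{j,k},O^{j,k})$ be the test obtained from $L^j_k$. Put
\[
D^k=\bigcup_{j\le k}D^{j,k},\qquad O^k=\bigcup_{j\le k}O^{j,k}.
\]
Then $\mu(O^k)\le\alpha$ on $\Hc$. For each $\nu\in H$ and each $j$, we have $\nu\in L^j_k$ for all large $k$, so $\liminf_k\nu(D^k)\ge1-\alpha2^{-j}$. Thus $\nu(D^k)\to1$. Scheduling these tests gives an $\alpha$-verifier in chance.

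\medskip\noindent\emph{Part 2.} Given a stable $\alpha$-verifier, let $G=\liminf_nD_n$. This is an $F_\sigma$ set, and $\nu(G)=1$ on $H$. For $\lambda\in K$, we have $\lambda(G)\le\liminf_n\lambda(O_n)\le\alpha$. For $\gamma\in(0,1)$, the set $V=\{\nu\in\cE:\nu(G)>\gamma\}$ contains $H$, and is affinely $F_\sigma$ by Lemma~\ref{lem:carrier}. Markov's inequality gives $c_H(V)\le\alpha/\gamma$. Letting $\gamma\to1$ yields $c^*(H)\le\alpha$.

Conversely, let $V\supseteq H$ be affinely $F_\sigma$, with carrier $G$. By \eqref{eq:carrier}, Lemma~\ref{lem:compact} applies with $b=c_H(V)$ and any $\epsilon>0$. The scheduled tests satisfy SV4, and they satisfy SV1 at level $c_H(V)+\epsilon$.

\medskip\noindent\emph{Part 3, left to right.} For each $j\ge1$, let $U_j$ be the union of the sets $O_n$ of an almost sure $2^{-j}$-verifier. The function $v(\lambda)=\sum_j\lambda(U_j)$ is lower semicontinuous and affine. It is at most $1$ on $\Hc$ and infinite on $H$.

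\medskip\noindent\emph{Part 3, right to left.} By Lemma~\ref{lem:rep}, $v+1=\hat h$ for some lower semicontinuous $h\ge0$. Let $M$ bound $v+1$ on $\Hc$. The set $U=\{\sup_n\av_nh>M/\alpha\}$ is open. The maximal inequality gives $\mu(U)\le\alpha$ on $\Hc$, and the ergodic theorem gives $\nu(U)=1$ on $H$. Put
\[
D_n=\{x:d_n(x,X\setminus U)\ge1/n\},\qquad O_n=\{x:d_n(x,X\setminus U)>0\}.
\]
Then $\bigcup_nO_n\subseteq U$, and $U\subseteq\liminf_nD_n$ by \eqref{eq:dist}. So SV3$'$ and SV4 hold.
\end{proof}

\subsection{The Counterexamples}

Let $I=[0,1]$. For $B\subseteq I^2$, call $B_z=\{y:(z,y)\in B\}$ a \emph{section} of $B$. Recall that $\mathbf\Sigma^0_4$ is the class of $F_{\sigma\delta\sigma}$ sets. We use two results from descriptive set theory.
\begin{itemize}
\item \emph{Universal sets} \cite[22.3]{Kechris}. Let $C$ be the Cantor set, and let $\Gamma$ be either the class of open sets or $\mathbf\Sigma^0_4$. There is a set $U\subseteq C\times I^2$ in $\Gamma$ such that every subset of $I^2$ in $\Gamma$ equals $\{p:(z,p)\in U\}$ for some \emph{code} $z\in C$.
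\item \emph{Uniformization} \cite[17.25, 18.7]{Kechris}. Every Borel $\Delta\subseteq I^2$ has a Borel subset $A$ such that $A_z$ is a singleton when $\Leb(\Delta_z)>0$, and is empty otherwise.
\end{itemize}

\begin{lemma}\label{lem:thin}
There are Borel sets $A,A'\subseteq I^2$, with at most one point in each section, such that:
\begin{enumerate}
\item every $\mathbf\Sigma^0_4$ set containing $A$ has a section of measure one;
\item every open set containing $A'$ has a section equal to $I$;
\item for each $k$, some $F_\sigma$ set containing $A'$ has all its sections of measure at most $1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $C$ as a subset of $I$. Given a universal set $U$ for $\Gamma$, define
\[
\Delta=\{(z,y)\in C\times I:(z,(z,y))\notin U\}.
\]
If $B\in\Gamma$ has code $z$, then $\Delta_z=I\setminus B_z$.

For $\Gamma=\mathbf\Sigma^0_4$, let $A$ uniformize $\Delta$ as above. If $B\supseteq A$ has code $z$, then $A_z\subseteq B_z\cap\Delta_z=\varnothing$. So $\Leb(\Delta_z)=0$, which proves 1.

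For the class of open sets, $\Delta$ is compact. Put $A'=\{(z,\min\Delta_z):\Delta_z\ne\varnothing\}$. If an open $B\supseteq A'$ has code $z$, then $A'_z=\varnothing$ as before. So $\Delta_z=\varnothing$, which proves 2. For 3, let $C_0=\varnothing$, and let $C_i=\{z:\Delta_z\cap[0,i/k]\ne\varnothing\}$ for $1\le i\le k$. These sets are compact and increasing. The set
\[
\bigcup_{i=1}^k\,(C_i\setminus C_{i-1})\times[(i-1)/k,\,i/k]
\]
is $F_\sigma$, contains $A'$, and has sections of measure at most $1/k$. The intersection of these sets over $k$ is $A'$, so $A'$ is Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, parts 1 and 2]
Let $\Omega=\{0,1\}^2$. For $p=(z,y)\in I^2$, let $\beta_p$ be the i.i.d.\ law of a pair of independent coins with biases $z$ and $y$. The map $\beta$ is a homeomorphism onto a compact subset of $\cE$.

For $z\in I$ and $r\in[0,1/2]$, define $\mu_{z,r}$ as follows. The first coin has bias $z$. The second has a hidden bias, initially uniform on $I$, which is redrawn uniformly with probability $r$ at each step and is otherwise retained. Given the biases, all tosses are independent. Cylinder probabilities are polynomials in $(z,r)$, so $\mu_{z,r}$ depends continuously on $(z,r)$. For $r>0$, the process regenerates at each redraw, so it is mixing and hence ergodic. It is not i.i.d., since consecutive tosses of the second coin have covariance $(1-r)/12$. For $r=0$, we have $\mu_{z,0}=\int_I\beta_{(z,y)}\,dy$.

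Let $\cN=\{\mu_{z,r}:z\in I,\ 0<r\le1/2\}$. This is a $\sigma$-compact set disjoint from $\beta(I^2)$, and $\cl(\cN)=\cN\cup\{\mu_{z,0}:z\in I\}$. So for every Borel $B\subseteq I^2$,
\begin{equation}\label{eq:sections}
\sup_{\lambda\in\cl(\cN)}m_\lambda(\beta(B))=\sup_{z\in I}\Leb(B_z).
\end{equation}
In both parts we take $W=H\cup\cN$, so that $\Hc=\cN$. Fix $\alpha<\gamma<1$.

\medskip\noindent\emph{Part 1.} Let $H=\beta(A)$. By \eqref{eq:sections}, $c(H)=0$. Suppose that $H$ has an $\alpha$-verifier in chance. Then
\[
B=\{p:\beta_p(D_n)\ge\gamma\text{ for all large }n\}
\]
is an $F_\sigma$ set containing $A$. By Fatou's lemma and the portmanteau theorem, $\gamma\,\Leb(B_z)\le\liminf_n\mu_{z,0}(O_n)\le\alpha$ for every $z$. This contradicts Lemma~\ref{lem:thin}(1).

\medskip\noindent\emph{Part 2.} Let $H=\beta(A')$. If $B\subseteq I^2$ is $F_\sigma$, then $\beta(B)$ is a $\sigma$-compact subset of $\cE$, and so is affinely $F_\sigma$. Hence Lemma~\ref{lem:thin}(3) and \eqref{eq:sections} give $c^*(H)=0$. By Theorem~\ref{thm:general}(2), $H$ is stably verifiable.

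Suppose that $H$ has an almost sure $\alpha$-verifier, and let $U=\bigcup_nO_n$. The set $\{p:\beta_p(U)>\gamma\}$ is open and contains $A'$. By Lemma~\ref{lem:thin}(2), it contains $\{z\}\times I$ for some $z$, so $\mu_{z,0}(U)\ge\gamma$. But $U$ is open and $\mu_{z,0}\in\cl(\cN)$, so $\mu_{z,0}(U)\le\alpha$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 3]
Here the model is prescribed, so we cannot simply omit from it the laws with parameters outside $A$. Instead, we arrange for those laws to put mass at infinity.

\medskip\noindent\emph{The parameter space.} Let $\mathbb N=\{1,2,\ldots\}$. Since $A$ is Borel, it is analytic, and so is the projection of a closed set $P\subseteq I^2\times\mathbb N^{\mathbb N}$. In the compact space $I^2\times(\mathbb N\cup\{\infty\})^{\mathbb N}$, let $Q$ be the union of the closure of $P$ and the set $Q_\infty=I^2\times\{(\infty,\infty,\ldots)\}$. Then $Q$ is compact, and $Q\cap(I^2\times\mathbb N^{\mathbb N})=P$. Let $\pi:Q\to I^2$ be the projection.

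Let $Z=\{-2,-1,0,1,\ldots\}$. For $q=(z,y,t)\in Q$, let $\beta_q$ be the i.i.d.\ law on $(Z\cup\{\infty\})^{\mathbb N}$ with marginal
\[
\frac z3\,\delta_{-2}+\frac y3\,\delta_{-1}+\frac{2-z-y}3\,\delta_0+\frac13\sum_{i\ge1}2^{-i}\delta_{t_i}.
\]
The map $q\mapsto\beta_q$ is continuous, and $\beta_q\in W$ iff $q\in P$.

Let $\mathcal M$ be the set of probability measures $\sigma$ on $Q$ whose image under $\pi$ is $\delta_z\times\Leb$ for some $z\in I$. It is compact, and hence so is
\[
K_0=\Big\{\int\beta_q\,d\sigma(q):\sigma\in\mathcal M\Big\}\subseteq\cS.
\]
If $\lambda=\int\beta_q\,d\sigma(q)$, then $m_\lambda$ is the image of $\sigma$ under $q\mapsto\beta_q$. So every $\lambda\in K_0$ satisfies $m_\lambda(W)=\sigma(P)\le\sup_z\Leb(A_z)=0$.

\medskip\noindent\emph{The hypothesis.} Call a law \emph{periodic} if it is uniform on a single periodic orbit of $T$. Such laws are ergodic, and on a finite alphabet they are dense among the stationary laws \cite{Partha}. Truncating the observations at a large integer, we see that each member of $K_0$ is a limit of $Z$-valued periodic laws. Fix a metric on $\cS$. For each $j$, choose a finite set $\cN_j$ of $Z$-valued periodic laws within Hausdorff distance $1/j$ of $K_0$. Put $\cN=\bigcup_j\cN_j$ and $H=W\setminus\cN$. Then $\cl(\Hc)=\cN\cup K_0$, so $c(H)=0$. No $\beta_q$ is periodic, so $\beta_q\in H$ for every $q\in P$.

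\medskip\noindent\emph{There is no verifier.} Suppose that Borel regions $R_n\subseteq\mathbb R^n$ have probability at most $\alpha<1$ on $\cN$, and probability tending to one on $H$. Replace $R_n$ by $R_n\cap Z^n$. This changes no probability under the laws in $\cN$, or under $\beta_q$ for $q\in P$. Now $R_n$ is open in $(Z\cup\{\infty\})^n$. So $\lambda\mapsto\lambda(R_n)$ is lower semicontinuous on the laws with values in $Z\cup\{\infty\}$. In particular, $\lambda(R_n)\le\alpha$ on $K_0$.

Fix $\gamma\in(\alpha,1)$. The set $U_n=\{q\in Q:\beta_q(R_n)>\gamma\}$ is open in $Q$, so $B^n=\pi(U_n)$ is $\sigma$-compact. We claim that $\Leb(B^n_z)\le\alpha/\gamma$ for every $z$. Let $F\subseteq U_n$ be compact. A continuous surjection between compact metric spaces induces a surjection on finite positive Borel measures. So the restriction of $\delta_z\times\Leb$ to $\pi(F)$ lifts to a measure on $F$. Lift the rest of $\delta_z\times\Leb$ to $Q_\infty$. The sum of the two lifts is some $\sigma\in\mathcal M$, and therefore
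\[
\alpha\ge\int\beta_q(R_n)\,d\sigma(q)\ge\gamma\,\Leb(\pi(F)_z).
\]
Letting $F$ increase to $U_n$ along a sequence of compact sets proves the claim.

Each $q\in P$ lies in $U_n$ for all large $n$. So the $\mathbf\Sigma^0_4$ set $\liminf_nB^n$ contains $A$. By Fatou's lemma, all its sections have measure at most $\alpha/\gamma<1$. This contradicts Lemma~\ref{lem:thin}(1).
\end{proof}

\subsection{Solvability}

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
\emph{Left to right.} Given an almost sure solution, the sets $G_i=\liminf_nD^i_n$ are pairwise disjoint and $F_\sigma$. So the sets $V_i=\{\nu\in\cE:\nu(G_i)>1/2\}$ are pairwise disjoint. Each $V_i$ contains $H_i$, and is affinely $F_\sigma$ by Lemma~\ref{lem:carrier}.

\medskip\noindent\emph{Right to left.} Let $G_i$ be carriers of pairwise disjoint affinely $F_\sigma$ sets $V_i\supseteq H_i$. Choose closed sets $F_1,F_2,\ldots$ and labels $\ell(j)$ such that $G_i=\bigcup_{\ell(j)=i}F_j$. For $j\le n$, put
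\[
C_{n,j}=\{x:d_n(x,F_j)=0,\text{ and }d_n(x,F_k)\ge1/n\text{ for all }k<j\}.
\]
For fixed $n$, these sets are closed, $n$-determined and pairwise disjoint. Let $D^i_n$ be the union of those with $\ell(j)=i$.

Let $\nu\in H_i$. Then $\nu$-almost every $x$ lies in $G_i$ and in none of the other carriers. For such an $x$, let $j$ be least with $x\in F_j$, so that $\ell(j)=i$. By \eqref{eq:dist}, $x\in C_{n,j}\subseteq D^i_n$ for all large $n$. Hence $\nu(\liminf_nD^i_n)=1$.
\end{proof}

\end{document}
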